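\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Encoder memory of one-pass vector quantization for independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector quantizer that reads its input once has to store information about
the samples on which it has not yet decided. We ask how large this storage
must be if the rate is to exceed the Shannon rate-distortion function $H(D)$
by at most $\varepsilon$ nats. The codebook, the decoder, the delay and the
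running time are unrestricted. The encoder may reread, but not change, the
bits it has written.

We consider independent identically distributed variables under mean squared
error. Their density is assumed to have a finite fourth moment and to be
positive and continuously differentiable on an open set of probability one.
All generalized Gaussian distributions qualify. For every fixed $D$ strictly
between zero and the variance we prove that, as $\varepsilon\to0$, the least
average memory lies between $1/16-o(1)$ and $1/8+o(1)$ times
$\varepsilon^{-1}\ln^2(1/\varepsilon)$ nats. If memory is measured by the
logarithm of the number of encoder states, the same holds with $1/4$ in place
of $1/8$.

The upper bounds come from scalar quantization followed by block coding.
Hence, in this setting, no lattice, trellis or other structure can reduce the
asymptotic average memory of block quantization by more than a factor of two.
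\end{abstract}

{\bf Index terms}---Entropy coding, finite-state encoder, generalized Gaussian
distribution, rate-distortion function, redundancy, space complexity, trellis
quantization, vector quantization

\section{Introduction}

The least rate at which a memoryless source can be reproduced with mean
squared error $D$ is given by the Shannon function \cite{Berger}
\[
H(D)=\min_{P_{Y|X}:\ \E(X-Y)^2\le D} I(X;Y).
\]
The excess of the rate of a quantizer over $H(D)$ is called its redundancy.
Random block codes make the redundancy arbitrarily small, but their encoder
stores a long block and searches an exponentially large codebook.

Structured codebooks were introduced to make the encoder simpler. Examples are
lattices \cite{CS}, trellis codes \cite{MF} and polar codes \cite{KU}.
Kudryashov and Yurkov \cite{KY} combined lattices over convolutional codes
with an extended zero zone and arithmetic coding, and came within a few tenths
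of a decibel of the Shannon limit for several generalized Gaussian sources.
Their encoder works in a single pass. It scalar quantizes each sample, updates
the Viterbi metrics and survivors, and sends the decisions to the arithmetic
coder.

The complexity of such a scheme is usually quoted as the number of trellis
states. This number describes the code. The encoder holds much more, namely
the metrics, the survivors and the indices of the undecided samples. The
lossless stage is cheap in this respect: for a finite alphabet, registers of
$O(\log(1/\varepsilon))$ bits give an arithmetic coder redundancy
$\varepsilon$ \cite{WNC}. This leads to the question studied here. How much
must a lossy encoder remember to reach redundancy $\varepsilon$, if the code
and the search algorithm can be chosen freely?

We answer it up to a factor of two for encoders that read the input once and
only append to their output. Let the source have a finite fourth moment and a
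density which is positive and continuously differentiable on an open set of
probability one. Fix a positive distortion smaller than the variance. Then, as
$M\to\infty$, the least redundancy attainable with an average memory of $M$
nats lies between $1/16-o(1)$ and $1/8+o(1)$ times $(\ln M)^2/M$. The two
constants depend neither on the source nor on the distortion. The main
contribution is the lower bound.

The closest earlier results concern the block length $n$. For finite
alphabets, under regularity conditions, the best fixed-rate block codes have
redundancy $(1+o(1))(\ln n)/(2n)$ \cite{Pilc}, \cite{ZYW}; see also
\cite{Fan}. The upper bound was extended to abstract alphabets in \cite{YZ}.
The same term governs the simulation of non-singular channels \cite{SW},
\cite{FSW}. These converses do not bound memory. An encoder with small memory
need not have block boundaries or bounded delay, and it may keep a few
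functions of very many samples in place of the samples themselves. The theory
of causal codes \cite{NG} restricts delay and leaves memory free. Finite-state
lossy encoders have been studied for individual sequences \cite{Ziv},
\cite{MZ}, \cite{Merhav}, where the aim is to identify the limiting rate. We
know of no published bound on the excess over $H(D)$ of a continuous source in
terms of the encoder memory alone.

Our proof rests on a dichotomy. Stop the encoder at some moment and consider
the reproductions of the last $\ell$ samples that are still possible. If their
average does not locate these samples accurately, then a redundancy of order
$\ln\ell$ has already been incurred. If it does, then the encoder must be
holding of the order of $\ell\ln\ell$ nats. The first statement is an
anti-concentration estimate, as in \cite{ZYW} and \cite{FSW}. Here, however,
it concerns the logarithm of a mixture over the whole codebook, which is not a
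sum of independent terms. We obtain it by moving the source vector in a
direction which increases the mixture quickly and changes the law of the
vector slowly. An idea of this kind was used by Eldan and Lee \cite{EL} for
Talagrand's convolution conjecture. The upper bound uses the Poisson
functional representation of Li and El Gamal \cite{LEG}.

Section II defines the model and states the results. The lower bound is
derived in Section III and the upper bounds in Section IV. Section V returns
to the sources and encoders of \cite{KY} and lists what remains open. Two
lemmas are proved in the Appendix.

\section{One-pass quantization}

All information quantities are in nats. The entropy of a discrete variable is
denoted by $\Ent(\cdot)$. We often use the maximum entropy bound
\begin{equation}\label{int}
\Ent(A)\le \ln(1+\E A)+1
\end{equation}
for a nonnegative integer variable $A$. Throughout the paper the following
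conditions are in force.
\begin{itemize}
\item The samples $X_1,X_2,\ldots$ are independent with a common density $f$,
variance $\sigma^2$, and $\E X^4<\infty$.
\item There is an open set $\mathcal O\subseteq\RR$ of probability one on
which $f$ is positive and continuously differentiable.
\item The distortion level $D\in(0,\sigma^2)$ is fixed.
\end{itemize}

A \emph{one-pass quantizer} of length $N$ works as follows. After reading
$X_1^t=(X_1,\ldots,X_t)$, the encoder is in a state $S_t$ from a countable set
and has written a binary string $V_t$. The state $S_0$ is fixed, $V_0$ is
empty, and
\begin{equation}\label{enc}
(S_t,V_t)=\varphi_t(S_{t-1},V_{t-1},X_t),\qquad t=1,\ldots,N.
\end{equation}
The maps $\varphi_t$ are measurable, and the only restriction on them is that
$V_{t-1}$ is a prefix of $V_t$. The decoder receives the message $W=V_N$ and
forms $\vec Y=\vec y(W)\in\RR^N$ by an arbitrary rule. The rate, the
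distortion and the \emph{average memory} are, respectively,
\[
R=\frac{\ln 2}{N}\,\E|W|,\qquad
\frac1N\sum_{t=1}^N\E(X_t-Y_t)^2,\qquad
\frac1N\sum_{t=1}^N\Ent(S_t),
\]
where $|W|$ is the length of $W$.

The clock, all tables, the workspace used within one step, and everything that
can be computed from the past output are free. By (\ref{int}), an encoder that
keeps on average $\mu$ bits between steps has average memory at most
$\mu\ln2+\ln(1+\mu)+1$.

Let $R_M(D)$ be the infimum of all $R$ such that, for arbitrarily large $N$,
there is a one-pass quantizer with rate at most $R$, distortion at most $D$
and average memory at most $M$. Define $R^*_M(D)$ in the same way under the
stronger requirement that each $S_t$ takes at most $e^M$ values. Thus
$R_M(D)\le R_M^*(D)$.

\begin{theorem}\label{main}
Under the three conditions above, as $M\to\infty$,
\begin{equation}\label{th1}
\left(\frac1{16}-o(1)\right)\frac{\ln^2M}{M}\le R_M(D)-H(D)\le
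\left(\frac18+o(1)\right)\frac{\ln^2M}{M}
\end{equation}
and
\begin{equation}\label{th2}
\left(\frac1{16}-o(1)\right)\frac{\ln^2M}{M}\le R^*_M(D)-H(D)\le
\left(\frac14+o(1)\right)\frac{\ln^2M}{M}.
\end{equation}
The terms $o(1)$ may depend on $f$ and $D$.
\end{theorem}

Both functions are nonincreasing in $M$, so the bounds can be inverted.

\begin{corollary}\label{cor}
Under the same conditions, let
$M(\varepsilon)=\inf\{M: R_M(D)\le H(D)+\varepsilon\}$. Then, as
$\varepsilon\to0$,
\[
\frac1{16}-o(1)\le
\frac{M(\varepsilon)}{\varepsilon^{-1}\ln^2(1/\varepsilon)}
\le\frac18+o(1).
\]
For $R_M^*(D)$ the same holds with $1/4$ in place of $1/8$.
\end{corollary}

Both parts of the proof use the parametric form of $H(D)$ \cite{Berger},
\cite{Csiszar} (see also the comments in the Appendix). There exist
$\lambda>0$ and a probability measure $\nu$ on $\RR$, which is not a point
mass, with the following properties. Put
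\[
Z(x)=\int e^{-\lambda(x-y)^2}\nu(dy),\qquad
\iota(x,y)=-\lambda(x-y)^2-\ln Z(x),\qquad
\psi(x|y)=f(x)e^{\iota(x,y)}.
\]
Then the \emph{test channel} $e^{\iota(x,y)}\nu(dy)$ has distortion $D$, and
\begin{align}
H(D)&=-\lambda D-\E\ln Z(X),\label{param}\\
\int\psi(x|y)\,dx&\le1\qquad\mbox{for every }y\in\RR.\label{dual}
\end{align}
For vectors, $\iota(\vec x,\vec y)$ is the sum and $\psi(\vec x|\vec y)$ is
the product over the coordinates. We write $\psi(\mathcal C|\vec y)$ for the
integral of $\psi(\vec x|\vec y)$ over a set $\mathcal C$.

Let $m(x)=\int y\,e^{\iota(x,y)}\nu(dy)$ be the mean output of the test
channel. The functions $Z$ and $m$ are smooth, and differentiation gives
\begin{equation}\label{deriv}
\frac{\partial}{\partial x}\iota(x,y)=2\lambda\,(y-m(x)),\qquad
m'(x)=2\lambda\int (y-m(x))^2e^{\iota(x,y)}\nu(dy)>0.
\end{equation}
Since $\nu$ gives positive mass to some bounded interval, we also have
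\begin{equation}\label{Zbound}
0\le-\ln Z(x)\le C(1+x^2).
\end{equation}
Here and below $C$ denotes constants which depend only on $f$, $D$ and the
fixed parameters $k$ and $\eta$ of Section III.

\section{Lower bound on the redundancy}

Consider a one-pass quantizer with finite rate $R$ and distortion at most $D$.
First we distribute its redundancy over time. For $0\le a<b\le N$ let
\begin{equation}\label{Ldef}
L_{a,b}=\ln\frac{P(W|X_1^b)}{P(W|X_1^a)}-\sum_{t=a+1}^b\iota(X_t,Y_t),
\qquad r_t=\E L_{t-1,t}.
\end{equation}
These variables are integrable, and $\E L_{a,b}=r_{a+1}+\cdots+r_b$. Since $W$
is a function of $X_1^N$, relations (\ref{param}) and (\ref{int}) give
\begin{equation}\label{sum}
\sum_{t=1}^N r_t\le \Ent(W)-NH(D)\le N\bigl(R-H(D)\bigr)+\ln(1+\E|W|)+1.
\end{equation}

Fix the past $X_1^a$. Let $\vec X=(X_{a+1},\ldots,X_b)$, let
$\pi(w)=P(w|X_1^a)$, and restrict $\vec y(w)$ to the same times. By
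(\ref{dual}), the measure
\begin{equation}\label{Qdef}
Q(d\vec x,w)=\pi(w)\,\psi(\vec x|\vec y(w))\,d\vec x
\end{equation}
has total mass at most one. The conditional law of $(\vec X,W)$ has density
$e^{L_{a,b}}$ with respect to $Q$. Hence, for every event $\mathcal E$ and
real $s$,
\begin{equation}\label{change}
P\bigl(\mathcal E\cap\{L_{a,b}\le s\}\,\big|\,X_1^a\bigr)\le e^sQ(\mathcal E).
\end{equation}
Also $\E e^{-L_{a,b}}\le1$. By the Jensen and Markov inequalities,
\begin{equation}\label{pos}
r_t\ge0,\qquad \E L_{a,b}^+\le \E L_{a,b}+1,
\end{equation}
where $z^+=\max\{z,0\}$.

The structure (\ref{enc}) enters as follows. Let $U_b=(S_b,V_b)$. The message
is a function of $U_b$ and of the future samples, which are independent of
$X_1^b$. Therefore
\begin{equation}\label{markov}
P(w|X_1^b)=K(w|U_b)
\end{equation}
for a kernel $K$ that depends on $b$. The next proposition expresses the
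tradeoff between recent redundancy and stored information.

\begin{proposition}\label{prop}
Fix an integer $k\ge1$. As $\ell\to\infty$,
\begin{equation}\label{trade}
\sum_{i=1}^k\E L_{b-i\ell,b}
+\frac2\ell\,\Ent\bigl(U_b\,\big|\,W,X_1^{b-k\ell}\bigr)
\ge\left(\frac k2-o(1)\right)\ln\ell,
\end{equation}
uniformly over all one-pass quantizers of finite rate and distortion and all
$b$ with $k\ell\le b\le N$.
\end{proposition}

To prove it, fix $\eta\in(0,1/8)$ and a compact set $J\subset\mathcal O$ with
$P(X\in J)>1-\eta$. For a vector $\vec x$ indexed by a set of times, let
$T(\vec x)=\{t:x_t\in J\}$. Let $K$ be a distribution on messages. We say that
$\vec x$ is \emph{$\kappa$-centered} for $K$ if there is a set $\mathcal A$ of
messages such that
\begin{itemize}
\item $K(\mathcal A)\ge\ell^{-1/2}$;
\item $|y_t(w)|\le\ln\ell$ for all $w\in\mathcal A$ and $t\in T(\vec x)$;
\item the means $\bar y_t=\sum_{w\in\mathcal A}K(w)y_t(w)/K(\mathcal A)$
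satisfy
\[
\sum_{t\in T(\vec x)}\bigl(\bar y_t-m(x_t)\bigr)^2\le2\kappa .
\]
\end{itemize}
Every subvector of a $\kappa$-centered vector is $\kappa$-centered. The first
lemma says that small redundancy forces the source vector to be centered. The
second says that few vectors are centered for any one distribution. Their
proofs are in the Appendix.

\begin{lemma}\label{center}
Let $b-a\le k\ell$, $0\le\beta\le1/2$ and $\kappa=\ell^{1/2+\beta+\eta}$.
Outside an event of probability $o(1)$, the inequality
$L_{a,b}\le\beta\ln\ell$ implies that $(X_{a+1},\ldots,X_b)$ is
$\kappa$-centered for $K(\cdot|U_b)$. The estimate is uniform in $a$, $b$,
$\beta$ and the quantizer.
\end{lemma}

\begin{lemma}\label{volume}
Let $\ell$ be large enough and $\ell^{1/2+\eta}\le\kappa\le\ell$. Fix a set of
$\ell$ times and a distribution $K$ on messages. The vectors
$\vec x\in\RR^\ell$ which are $\kappa$-centered for $K$ and have
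$|T(\vec x)|\ge(1-\eta)\ell$ lie in a Borel set $\mathcal C$ such that
\[
\psi(\mathcal C|\vec y)\le C^\ell(\kappa/\ell)^{(1-\eta)\ell/2}
\qquad\mbox{for every }\vec y\in\RR^\ell .
\]
\end{lemma}

{\bf Proof of Proposition \ref{prop}.}
Write $L_i=L_{b-i\ell,b}$ and
\[
\Gamma=-\ln P\bigl(U_b\,\big|\,W,X_1^{b-k\ell}\bigr).
\]
Then $\Gamma\ge0$, and $\E\Gamma$ is the conditional entropy in (\ref{trade}).
It suffices to show that the event
\begin{equation}\label{bad}
\sum_{i=1}^kL_i^++\frac{2\Gamma}{\ell}<k\left(\frac12-4\eta\right)\ln\ell
\end{equation}
has probability $o(1)$. Indeed, the left side is nonnegative, so we can then
take expectations, apply (\ref{pos}), and let $\eta$ tend to zero.

Let $\beta_i$ be the smallest nonnegative multiple of $\eta$ with
$L_i\le\beta_i\ln\ell$. On the event (\ref{bad}), the number of possible
vectors $(\beta_1,\ldots,\beta_k)$ is bounded in terms of $k$ and $\eta$. Fix
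one of them, and let $\mathcal E$ be the corresponding part of (\ref{bad}).
Put
\[
\kappa_i=\ell^{1/2+\beta_i+\eta},\qquad
\theta=\sum_{i=1}^k\left(\frac12-\beta_i-\eta\right)^+\le\frac k2 .
\]
Since $L_i^+\ge(\beta_i-\eta)\ln\ell$, on $\mathcal E$ we have
\begin{equation}\label{gamma}
\Gamma\le\gamma:=(\theta-2k\eta)\,\frac\ell2\ln\ell,\qquad
L_k\le\frac k2\ln\ell .
\end{equation}

Split $\vec X=(X_{b-k\ell+1},\ldots,X_b)$ into $k$ blocks, where block $i$
consists of the times $b-i\ell<t\le b-(i-1)\ell$. Outside an event of
probability $o(1)$, two things hold on $\mathcal E$. By the law of large
numbers, every block has at least $(1-\eta)\ell$ samples in $J$. By Lemma
\ref{center} with $a=b-i\ell$, every block $i$ with $\kappa_i<\ell$ is
$\kappa_i$-centered for $K(\cdot|U_b)$.

For each value $u$ of $U_b$ we form a product set
$\mathcal C(u)\subseteq\RR^{k\ell}$. If $\kappa_i<\ell$, its $i$th factor is
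the set given by Lemma \ref{volume} for block $i$, $\kappa_i$ and
$K(\cdot|u)$. Otherwise the factor is $\RR^\ell$. We have shown that
$P(\mathcal E,\ \vec X\notin\mathcal C(U_b))=o(1)$. By Lemma \ref{volume} and
(\ref{dual}),
\begin{equation}\label{Cu}
\psi(\mathcal C(u)|\vec y)\le C^\ell\,\ell^{-(1-\eta)\theta\ell/2}
\qquad\mbox{for all }u\mbox{ and }\vec y .
\end{equation}

Now fix the past $X_1^{b-k\ell}$. For each message $w$, at most $e^\gamma$
values $u$ satisfy $P(u|w,X_1^{b-k\ell})\ge e^{-\gamma}$. By (\ref{gamma}), on
$\mathcal E$ the variable $U_b$ takes one of these values. We apply
(\ref{change}) with $a=b-k\ell$, and for each $w$ we sum (\ref{Cu}) over these
values. This gives
\[
P\bigl(\mathcal E,\ \vec X\in\mathcal C(U_b)\bigr)
\le \ell^{k/2}\,e^\gamma\,C^\ell\,\ell^{-(1-\eta)\theta\ell/2}
\le C^\ell\,\ell^{\,k/2-3k\eta\ell/4}=o(1).
\]
Hence $P(\mathcal E)=o(1)$. \done

{\bf Proof of the lower bounds in Theorem \ref{main}.}
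Suppose that for arbitrarily large $N$ there are quantizers with distortion at
most $D$, average memory at most $M$ and rate at most $H(D)+\varepsilon$. We
may assume $\varepsilon\le1$.

Given $W$ and $X_1^{b-k\ell}$, the string $V_b$ is determined by the number
$n_b$ of bits written during the last $k\ell$ steps. By (\ref{int}),
\[
\Ent\bigl(U_b\,\big|\,W,X_1^{b-k\ell}\bigr)\le\Ent(S_b)+\ln(1+\E n_b)+1 .
\]
Summing over $b=k\ell,\ldots,N$ and using $r_t\ge0$, we have
\[
\sum_b\E n_b\le k\ell\,\E|W|,\qquad
\sum_b\E L_{b-i\ell,b}\le i\ell\sum_{t=1}^Nr_t .
\]
We average (\ref{trade}) over $b$, use (\ref{sum}) and the concavity of the
logarithm, and let $N\to\infty$. The result is
\begin{equation}\label{final}
\frac{k(k+1)}2\,\ell\varepsilon+\frac2\ell\bigl(M+O(\ln\ell)\bigr)
\ge\left(\frac k2-o(1)\right)\ln\ell,
\end{equation}
where the error terms do not depend on $M$. Choose
$\ell=\lceil 8M/(k\ln M)\rceil$. Then $2M/\ell\le(k/4)\ln M$ and
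$\ln\ell=(1+o(1))\ln M$, so
\[
\varepsilon\ge\frac{(1-o(1))\ln M}{2(k+1)\ell}
=\left(\frac{k}{16(k+1)}-o(1)\right)\frac{\ln^2M}{M}.
\]
Since $k$ is arbitrary, the lower bound in (\ref{th1}) follows. It implies the
lower bound in (\ref{th2}). \done

\section{Entropy coded block quantization}

The encoder for the upper bounds works in two steps. It stores scalar
quantized samples until a block of length $n$ is complete, and then it selects
a codeword. We first describe it with auxiliary randomness, which is removed
afterwards.

We need two moment estimates. For the test channel,
$\E[e^{\lambda(x-Y)^2}|X=x]=1/Z(x)$. So $\lambda(x-Y)^2$ exceeds
$s-\ln Z(x)$ with conditional probability at most $e^{-s}$. Together with
(\ref{deriv}), (\ref{Zbound}) and $\E X^4<\infty$, this gives
\begin{equation}\label{mom}
m'(x)\le C(1+x^2),\qquad \E\,\iota(X,Y)^2<\infty .
\end{equation}

Let $\delta=n^{-1/2}$. A block is encoded as follows.
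\begin{itemize}
\item \emph{Scalar quantization.} The encoder stores the indices
$A_t=\lfloor X_t/\delta\rfloor$.
\item \emph{Codeword search.} At the end of the block it draws each
$\tilde X_t$ from $f$ conditioned on the cell with index $A_t$. Let
$\tau_1<\tau_2<\cdots$ be a Poisson process of unit rate, and let the
codewords $\vec Y_1,\vec Y_2,\ldots$ be independent with law $\nu^n$.
Following \cite{LEG}, the encoder selects
\[
j^*=\arg\min_j\ \tau_j\,e^{-\iota(\tilde{\vec X},\vec Y_j)} .
\]
It writes $j^*$ with a prefix code and clears its state. The reproduction is
$\vec Y=\vec Y_{j^*}$.
\end{itemize}

Given $\vec X$ and $\tilde{\vec X}$, the pairs
$(\tau_je^{-\iota(\tilde{\vec X},\vec Y_j)},\vec Y_j)$ form a Poisson process
with intensity $d\tau\,e^{\iota(\tilde{\vec X},\vec y)}\nu^n(d\vec y)$, by the
mapping theorem. Therefore $\vec Y$ is the output of the memoryless test
channel with input $\tilde{\vec X}$, and the minimum value
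$\xi=\tau_{j^*}e^{-\iota(\tilde{\vec X},\vec Y)}$ is a standard exponential
variable. The variables $\tilde X_t$ are independent with density $f$.

Consider the distortion. The pair $(X_t,\tilde X_t)$ is exchangeable and
$|X_t-\tilde X_t|\le\delta$. Hence, by (\ref{mom}),
\begin{align}
\E(X_t-Y_t)^2-D&=2\,\E\bigl[(\tilde X_t-X_t)\,m(\tilde X_t)\bigr]\nonumber\\
&=\E\bigl[(\tilde X_t-X_t)(m(\tilde X_t)-m(X_t))\bigr]\le C\delta^2 .
\label{dist}
\end{align}
The total distortion of a block is thus at most $nD+C$.

Consider next the rate. We have
\[
\ln j^*=\iota(\tilde{\vec X},\vec Y)+\ln\xi+\ln(j^*/\tau_{j^*}).
\]
For $s\ge2$ the Chernoff bound gives
$P(|\ln(\tau_j/j)|>s)\le2e^{-j(s-1)}$, so
$\E\sup_j|\ln(\tau_j/j)|<\infty$. By (\ref{param}) and (\ref{mom}), the first
term has mean $nH(D)$ and variance $O(n)$. Therefore
\[
\E\ln j^*\le nH(D)+C,\qquad \E|\ln j^*-nH(D)|\le C\sqrt n .
\]
By (\ref{int}), the integer $\lfloor\ln j^*\rfloor$ has entropy at most
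$\frac12\ln n+C$. When it equals $r$, the index $j^*$ has at most $e^{r+1}$
values. We obtain
\begin{equation}\label{rate}
\Ent(j^*)\le nH(D)+\frac12\ln n+C,
\end{equation}
in agreement with the bound of \cite{SW} for channel simulation.

To compensate for (\ref{dist}), we follow each block by $n_0$ samples encoded
with a uniform scalar quantizer of distortion at most $D/2$ and a prefix code.
For a large enough constant $n_0$, the total distortion of these $n+n_0$
samples is at most $(n+n_0)D-1$. The additional samples cost $O(1)$ nats and
no memory.

We draw the auxiliary randomness independently for each block. The index
$j^*$ is written with a Shannon code for its distribution given that
randomness. The mean length is at most $\Ent(j^*)+\ln2$ nats. By the strong
law of large numbers there is a realization for which the conditional mean
lengths and distortions, averaged over the blocks, converge to their
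expectations. We build this realization into the maps $\varphi_t$ and the
decoder. For all large multiples $N$ of $n+n_0$ we get a deterministic
one-pass quantizer with distortion at most $D$ and rate
\begin{equation}\label{Rn}
R\le H(D)+\frac{\ln n+C}{2n}.
\end{equation}

By (\ref{int}), $\Ent(A_t)\le\frac12\ln n+C$. The state contains on average at
most $n/2$ indices, so the average memory is at most $\frac n4\ln n+Cn$. We
can therefore take $n=(4-o(1))M/\ln M$, and (\ref{Rn}) gives the upper bound
in (\ref{th1}).

To obtain a finite number of states, the encoder enters an overflow state as
soon as the sum of the $|A_t|$ in the current block exceeds
$(\E|X|+2)n/\delta$. One additional bit per block reports an overflow, and
such a block is reproduced by zeros. An overflow implies
$\sum_{t=1}^n|X_t|>(\E|X|+1)n$. This has probability $O(n^{-2})$, because the
fourth moment is finite. By the Cauchy--Schwarz inequality, overflows add
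$O(1)$ to the total distortion of a block. So (\ref{Rn}) remains valid with a
larger $n_0$.

The number of integer vectors of length at most $n$ whose absolute values sum
to $O(n^{3/2})$ is at most $(C\sqrt n)^n$. We can therefore take
$n=(2-o(1))M/\ln M$, which gives the upper bound in (\ref{th2}). This
completes the proof of Theorem \ref{main}. \done

\section{Generalized Gaussian sources and concluding remarks}

A generalized Gaussian density is proportional to $\exp(-c|x|^\alpha)$, where
$c,\alpha>0$. It satisfies our conditions with
$\mathcal O=\RR\setminus\{0\}$, however sharp its peak at zero is. Theorem
\ref{main} thus applies to the three sources of \cite{KY}, with
$\alpha=2$, $1$ and $0.5$, at every fixed positive rate. It also applies to
the uniform source.

The encoder of \cite{KY} has the form (\ref{enc}) once its metrics are stored
with finite precision. Its state consists of the metrics, the survivors with
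their indices, and the registers of the arithmetic coder. The lower bound
holds for every choice of the code alphabet, the generators, the zero zone,
the metric and the reconstruction values. It also holds if ideal entropy
coding is supplied for free. In that model the encoder writes one index,
possibly blank, from a countable alphabet at each step, and the rate is
$\Ent(W)/N$. The proof is the same, except that $V_b$ is now determined by $W$
and the terms with $n_b$ disappear.

Three questions remain open. The first is the exact constant in (\ref{th1}).
Lemma \ref{center} forces a squared precision of about $\ell^{-1/2}$ per
undecided sample, while the encoder of Section IV stores $n$ samples with
squared precision $n^{-1}$. This difference in the exponents is the source of
the factor of two. The second concerns encoders that may return to earlier
samples. For them (\ref{markov}) fails, and our bound does not apply. The
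third is uniformity in the source. Our results are asymptotic in $M$ for fixed
$\alpha$ and $D$, so they do not settle the design problem raised in
\cite{KY} for small trellises, small $\alpha$ and low rates.

\section*{Appendix}

{\bf Comments on (\ref{param}) and (\ref{dual}).}

We recall why these standard relations hold under our conditions. The joint
laws with first marginal $f$ and distortion at most $D$ form a weakly compact
set, and mutual information is lower semicontinuous. So the minimum defining
$H(D)$ is attained. It is positive, since an independent reproduction has
distortion at least $\sigma^2$. The function $H$ is convex and vanishes at
$\sigma^2$, so it has a supporting line at $D$ with a slope $-\lambda<0$. The
optimal channel then has distortion $D$ and minimizes
$I(X;Y)+\lambda\E(X-Y)^2$. Let $\nu$ be its output law, which cannot be a
point mass.

For the optimal channel, this functional equals $-\E\ln Z(X)$ plus the mean
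divergence of the channel from $e^{\iota(x,y)}\nu(dy)$. For any law $\nu'$,
with the corresponding $Z'$ and $\iota'$, the channel
$e^{\iota'(x,y)}\nu'(dy)$ gives a value at most $-\E\ln Z'(X)$. Hence the
divergence is zero, (\ref{param}) holds, and $\nu$ minimizes $-\E\ln Z(X)$.
Mixing $\nu$ with a point mass at $y$ of weight $s$ gives
$\E\ln(1-s+se^{\iota(X,y)})\le0$. Dividing by $s$ and applying Fatou's lemma
as $s\to0$, we obtain (\ref{dual}).

\medskip
{\bf Proof of Lemma \ref{center}.}

We fix the past $X_1^a$ and use the notation of (\ref{Qdef}). All
probabilities are conditional on this past, and all estimates are uniform in
it. We write $K(w|\vec x)$ for the probability (\ref{markov}) when
$\vec X=\vec x$. Thus $L_{a,b}=L(\vec X,W)$, where
\[
L(\vec x,w)=\ln\frac{K(w|\vec x)}{\pi(w)}-\iota(\vec x,\vec y(w)).
\]
Choose a smooth function $\omega:\RR\to[0,1]$ which equals one on $J$ and has
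compact support $J'\subset\mathcal O$. On $J'$ the functions $f$ and $Z$ are
bounded above and away from zero, so
\begin{equation}\label{psib}
\psi(x|y)\le Ce^{-\lambda(x-y)^2},\qquad x\in J',\ y\in\RR .
\end{equation}
Introduce the mixture
\[
g(\vec x)=\sum_w\pi(w)\,e^{\iota(\vec x,\vec y(w))}.
\]
By (\ref{dual}), $\E g(\vec X)\le1$. Let $\mathcal G$ be the set of pairs
$(\vec x,w)$ with $K(w|\vec x)>0$ such that
\[
L(\vec x,w)\le\beta\ln\ell,\qquad g(\vec x)\le\ell,\qquad
|y_t(w)|\le\ln\ell\ \mbox{ whenever }x_t\in J' .
\]
The Markov inequality, (\ref{change}) and (\ref{psib}) give
\begin{equation}\label{notG}
P\bigl(L_{a,b}\le\beta\ln\ell,\ (\vec X,W)\notin\mathcal G\bigr)
\le\frac1\ell+\ell^{1/2}\,k\ell\sup_{|y|>\ln\ell}\psi(J'|y)=o(1).
\end{equation}

Define the overlap of two messages at $\vec x$ by
\[
\langle w,w'\rangle_{\vec x}
=\sum_{t=a+1}^b\omega(x_t)\bigl(y_t(w)-m(x_t)\bigr)\bigl(y_t(w')-m(x_t)\bigr),
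\]
and let
\[
\mathcal N(\vec x,w)=
\{w':(\vec x,w')\in\mathcal G,\ \langle w,w'\rangle_{\vec x}\ge\kappa\}.
\]
Let $\mathcal G_1$ consist of the pairs $(\vec x,w)\in\mathcal G$ with
$K(\mathcal N(\vec x,w)|\vec x)\ge\ell^{-2}$, and let
$\mathcal G_0=\mathcal G\setminus\mathcal G_1$. In the first two steps we show
that $\mathcal G_1$ is unlikely. In the third we show that $\mathcal G_0$
yields centered vectors.

\emph{First step.} Fix $w$, and write $\vec y=\vec y(w)$ and
$F=\{\vec x:(\vec x,w)\in\mathcal G_1\}$. Let $\Phi_s$ be the flow of the
vector field $\vec v$ with coordinates
\[
v_t(\vec x)=\omega(x_t)\bigl(y_t-m(x_t)\bigr).
\]
Each coordinate follows a smooth field with compact support on $\RR$, so the
flow exists for all $s$. Coordinates outside $J'$ do not move, and coordinates
in $J'$ stay there. Put
\[
s_0=\frac{4\ln\ell}{\lambda\kappa},\qquad s_1=\ell^{-1/2}.
\]

Let $\vec x\in F$ and $w'\in\mathcal N(\vec x,w)$, and consider
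$h(s)=\iota(\Phi_s\vec x,\vec y(w'))$. By (\ref{deriv}),
\[
h'(s)=2\lambda\langle w,w'\rangle_{\Phi_s\vec x},
\qquad\mbox{so that}\qquad h'(0)\ge2\lambda\kappa .
\]
In every moving coordinate, $|y_t(w)|$ and $|y_t(w')|$ are at most $\ln\ell$.
Hence $|h''(s)|\le C\ell\ln^3\ell$. Since $\kappa\ge\ell^{1/2+\eta}$, for
large $\ell$ we have $h(s)\ge h(0)+\lambda\kappa s$ on $[0,s_1]$. Moreover,
$(\vec x,w')\in\mathcal G$ implies
$\pi(w')e^{h(0)}\ge\ell^{-1/2}K(w'|\vec x)$. Summing over
$w'\in\mathcal N(\vec x,w)$, we find
\[
g(\Phi_s\vec x)\ge\ell^{-5/2}e^{\lambda\kappa s}>\ell
\qquad\mbox{for }s_0\le s\le s_1 .
\]
So $\Phi_s\vec x\notin F$ for these $s$. It follows that any two visits of a
trajectory to $F$ during $[0,s_1]$ are less than $s_0$ apart. Therefore
\begin{equation}\label{visit}
\int_0^{s_1}\mathbf 1_F(\Phi_s\vec x)\,ds\le s_0
\qquad\mbox{for every }\vec x .
\end{equation}

\emph{Second step.} Let $\rho(\vec x)=\psi(\vec x|\vec y)$. Then
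$\dv(\rho\vec v)=\rho\sum_t\chi(x_t,y_t)$, where
\[
\chi(x,y)=\frac1{\psi(x|y)}\,\frac{\partial}{\partial x}
\Bigl[\psi(x|y)\,\omega(x)\,(y-m(x))\Bigr]
\]
for $x\in J'$, and $\chi=0$ elsewhere. The expression in brackets is
continuously differentiable in $x$ and has compact support, so
$\int\chi\psi\,dx=0$. By (\ref{deriv}), $|\chi(x,y)|\le C(1+y^2)$. With
(\ref{psib}) this gives $\int\chi^2\psi\,dx\le C$, uniformly in $y$. The cross
terms in the square of the sum integrate to zero. So (\ref{dual}) and the
Cauchy--Schwarz inequality give
\begin{equation}\label{div}
\int|\dv(\rho\vec v)|\,d\vec x
\le\Bigl(\int\rho\,\Bigl(\sum_t\chi(x_t,y_t)\Bigr)^2d\vec x\Bigr)^{1/2}
\le C\sqrt\ell .
\end{equation}

For a smooth function $\phi$ with compact support we have
$\frac{d}{ds}(\phi\circ\Phi_s)=\vec v\cdot\nabla(\phi\circ\Phi_s)$.
Integration by parts yields
\[
\int\rho\,\phi\,d\vec x=\int\rho\,(\phi\circ\Phi_s)\,d\vec x
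+\int_0^s\!\!\int\dv(\rho\vec v)\,(\phi\circ\Phi_r)\,d\vec x\,dr .
\]
Both sides are integrals of $\phi$ against finite signed measures, so the
identity also holds for $\phi=\mathbf 1_F$. We average it over
$s\in[0,s_1]$ and use (\ref{visit}) and (\ref{div}):
\[
\psi(F|\vec y)\le\frac{s_0}{s_1}+s_0\int|\dv(\rho\vec v)|\,d\vec x
\le\frac{C\sqrt\ell\,\ln\ell}{\kappa}.
\]
This holds for every $w$. By (\ref{change}),
\begin{equation}\label{G1}
P(\mathcal G_1)\le\ell^\beta Q(\mathcal G_1)\le C\ell^{-\eta}\ln\ell=o(1).
\end{equation}

\emph{Third step.} Let
$\mathcal A(\vec x)=\{w:(\vec x,w)\in\mathcal G_0\}$. The probability that
$(\vec X,W)\in\mathcal G_0$ and $K(\mathcal A(\vec X)|\vec X)<\ell^{-1/2}$ is
at most $\ell^{-1/2}$. In view of (\ref{notG}) and (\ref{G1}), it remains to
show that $\vec x$ is $\kappa$-centered whenever
$K(\mathcal A(\vec x)|\vec x)\ge\ell^{-1/2}$.

The first two requirements of the definition hold for $\mathcal A(\vec x)$.
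To check the third, draw $W'$ and $W''$ independently from $K(\cdot|\vec x)$
conditioned on $\mathcal A(\vec x)$. Their overlap never exceeds
$C\ell\ln^2\ell$. By the definition of $\mathcal G_0$, it is at least $\kappa$
with probability at most $\ell^{-2}/\ell^{-1/2}$. Consequently, for large
$\ell$,
\begin{align*}
\sum_{t\in T(\vec x)}\bigl(\bar y_t-m(x_t)\bigr)^2
&\le\sum_{t:\,x_t\in J'}\omega(x_t)\bigl(\bar y_t-m(x_t)\bigr)^2
=\E\langle W',W''\rangle_{\vec x}\\
&\le\kappa+C\ell^{-1/2}\ln^2\ell\le2\kappa .
\end{align*}
This proves the lemma. \done

\medskip
{\bf Proof of Lemma \ref{volume}.}

Fix a subset $T$ of the given times, of size $j\ge(1-\eta)\ell$. Write
$\vec y_T(w)$ for the restriction of $\vec y(w)$ to $T$, and define the
$j\times j$ matrices
\[
\Sigma=\sum_{w:\ \|\vec y_T(w)\|_\infty\le\ln\ell}
K(w)\,\vec y_T(w)\,\vec y_T(w)^{\top},\qquad
B=2\sqrt\ell\,\Sigma+4\kappa\,\mathrm{Id}.
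\]
They do not depend on $\vec x$ or on the set $\mathcal A$. For large $\ell$,
\[
\frac{\operatorname{tr}B}{j}\le2\sqrt\ell\,\ln^2\ell+4\kappa\le5\kappa .
\]

Let $\vec x$ be $\kappa$-centered with $T(\vec x)=T$, and put
$\vec m=(m(x_t))_{t\in T}$. For every $\vec z\in\RR^j$ the Jensen inequality
gives
\[
(\vec z^\top\bar{\vec y})^2\le\frac{\vec z^\top\Sigma\vec z}{K(\mathcal A)}
\le\sqrt\ell\;\vec z^\top\Sigma\vec z .
\]
Hence
\[
(\vec z^\top\vec m)^2
\le2(\vec z^\top\bar{\vec y})^2+2\|\vec z\|^2\,\|\vec m-\bar{\vec y}\|^2
\le\vec z^\top B\vec z .
\]
Taking $\vec z=B^{-1}\vec m$, we see that $\vec m$ lies in the ellipsoid
$\vec m^\top B^{-1}\vec m\le1$. The unit ball in $\RR^j$ has volume at most
$(2\pi e/j)^{j/2}$, and $\det B\le(\operatorname{tr}B/j)^j$. So the volume of
this ellipsoid is at most $(10\pi e\kappa/j)^{j/2}$.

Let $\mathcal C_T$ be the set of all $\vec x$ with $T(\vec x)=T$ for which
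$\vec m$ lies in the ellipsoid. By (\ref{deriv}), $m$ is strictly increasing
and $m'$ is bounded away from zero on $J$. By (\ref{psib}), $\psi(x|y)\le C$
for $x\in J$. By (\ref{dual}), each coordinate outside $T$ contributes a
factor at most one. Since $j\ge(1-\eta)\ell$ and $\kappa\le\ell$,
\[
\psi(\mathcal C_T|\vec y)\le C^j(10\pi e\kappa/j)^{j/2}
\le C^\ell(\kappa/\ell)^{(1-\eta)\ell/2}.
\]
The union of the at most $2^\ell$ sets $\mathcal C_T$ is the required set
$\mathcal C$. \done

\end{document}
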